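# Sharp PAC-Bayes Certificates for Off-Policy Value-at-Risk without Slope or Overlap Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes logged by one policy are often used to learn another, and safety claims about the learned policy concern the upper tail of its loss. Bourigault (2026) certified the posterior average of per-policy Value-at-Risk (VaR) in logged contextual bandits, assuming bounded importance weights and a known lower bound on the slope of every loss CDF. We give a finite-sample certificate for the same quantity that needs neither assumption and uses no smoothing or threshold grid. It satisfies an oracle inequality for arbitrary bounded losses and adapts to an unknown slope. Under the original assumptions, we remove a $\log n$ factor and divide the leading penalty by at least four. A strong converse shows that the new constant is asymptotically optimal under weak coverage. It also locates the coverage cliff. Certifying a $p$-quantile no larger than the best $u$-quantile among $M$ policies, with weights at most $W$, takes $(1+o(1))\,W\log(M/\delta)/\mathrm{kl}(u\|p)$ samples in the worst case, as $M/\delta\to\infty$ and $(1-p)/W\to0$.

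## 1 Introduction

Deployed systems record what their actions cost in time, money, or harm. These records can train a new policy, although an old policy generated them. Before deployment, one would like to bound a high quantile of the new policy's loss. The bound must remain valid when the same log was used to choose the policy.

In logged contextual bandits, PAC-Bayes theory handles this reuse for the mean loss [13, 16], and distributional off-policy methods estimate loss CDFs [5, 8, 20]. Bourigault [1] combined these ideas to certify posterior-averaged VaR. That theorem requires a slope constant valid for every policy. Without one, the fallback results of [1] certify different quantities. Later work [2] treats finite lists and pooled quantiles under bounded weights, and determines a sample complexity up to constant factors. We ask whether posterior-averaged VaR can be certified without these assumptions, and exactly how much data certification costs.

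**Contributions.** (i) We construct a certificate that is valid for all posteriors, with no condition on the weights or on the shape of the loss distributions. (ii) We bound its width in finite samples, prove adaptation to an unknown slope, and sharpen the closed-form bound of [1]. (iii) We prove a converse for every loss law and every number of policies. It matches the upper bounds, including the leading constant, as coverage weakens. The appendix contains the exact statements, an explicit optimal posterior, and all proofs.

## 2 Tail certification without slope or overlap assumptions

The log consists of i.i.d. triples $(X_i,A_i,Y_i)$, $i\le n$, with a known logging policy $\pi_0$ and losses in $[0,B]$. A policy $\pi_\theta$ has weight $w_\theta=\pi_\theta/\pi_0$, second moment $V_w(\theta)=\mathbb E w_\theta^2$, loss CDF $F_\theta$, and quantiles $Q_u(\theta)=\inf\{y:F_\theta(y)\ge u\}$. Fix $p=1-\alpha\in[1/2,1)$, $\delta\in(0,1)$, and a prior $\pi$. For $\rho\ll\pi$, write

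$$\mathcal R_p(\rho)=\mathbb E_{\theta\sim\rho}Q_p(\theta),\qquad L_\rho=\mathrm{KL}(\rho\|\pi)+\log(1/\delta).$$

The Bernoulli relative entropy is denoted by $\mathrm{kl}$.

Given a weight bound $W$, a slope $m$, and a bandwidth $\varepsilon$, the main theorem of [1] bounds $\mathcal R_p(\rho)$ by an averaged empirical quantile plus a penalty of at least

$$\varepsilon+\frac2m\sqrt{\frac{2\,\mathbb E_\rho V_w\,(L_\rho+\log n)}{n}}.\tag{1}$$

We instead measure the evidence against each candidate value $q$ of $Q_p(\theta)$. For a baseline $c$, define the scores

$$\xi_i=w_\theta(X_i,A_i)\big(\mathbb 1\{Y_i<q\}-c\big)+c-p .$$

If no weight bound is known, we use only $c=0$ and set $R_0=p$. If $W$ is known, we also use $c=p$ and $c=1-b_\theta$, and set $R_c=p+c(W-1)$. Here $b_\theta\in[\alpha,1/2]$ is chosen before seeing the data. In every case $\xi_i\ge-R_c$. Let

$$T_\theta(q)=\Big(\max_c\max_{0\le\lambda\le1/R_c}\sum_{i=1}^n\log(1+\lambda\xi_i)-\log3\Big)_+,\qquad \mathcal E_\theta(q)=\Phi(T_\theta(q)),\qquad\Phi(t)=\frac{2e^t}{(2+t)^2}.$$

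The certificate is the largest posterior average compatible with this evidence:

$$U(\rho)=\sup\Big\{\mathbb E_\rho\, q(\theta)\ :\ q:\Theta\to[0,B]\text{ measurable},\ \ \mathbb E_\pi\mathcal E_\theta(q(\theta))\le1/\delta\Big\}.\tag{2}$$

The variance that governs the problem turns out to be

$$v(V,W)=\begin{cases}W\alpha\,(1-W\alpha/V),&2W\alpha\le V,\\ V/4,&2W\alpha>V.\end{cases}\tag{3}$$

**Theorem 1** (Informal; exact forms in Appendix C). *With probability at least $1-\delta$, $\mathcal R_p(\rho)\le U(\rho)$ for all $\rho\ll\pi$. No slope or overlap condition is needed. If moreover $w_\theta\le W$, the following hold for suitable $b_\theta$, with $o(1)\to0$ as $L_\rho\to\infty$.*

*(a) For a fixed point mass $\rho$ at $\theta$ and any loss law, $U(\rho)\le Q_u(\theta)$ with high probability once $u>p$ and $n\,\mathrm{kl}(u\|p)\ge(1+o(1))WL_\rho$. A general posterior shares this budget among its policies.*

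*(b) If the CDFs under a fixed $\rho$ have an unknown slope $m$ just above the quantile, then with high probability $U(\rho)-\mathcal R_p(\rho)$ is at most*

$$\frac{1+o(1)}m\sqrt{\frac{2\,v(\mathbb E_\rho V_w,W)\,L_\rho}{n}}+O(L_\rho/n).\tag{4}$$

*(c) Under the assumptions of [1], an averaged empirical quantile plus the penalty (4) is also a certificate, simultaneously for all posteriors.*

Since $v(V,W)\le\min\{V/4,Wp\alpha\}$, the leading constant in (4) is at most a quarter of that in (1). When $V=W$, it is smaller by the factor $2/\sqrt{p\alpha}$. These gains are halved on samples where [1] has no mass deficit and can drop its factor 2. For unbounded weights with bounded second moments, (b) holds with $\mathbb E_\rho V_w$ in place of $v$.

## 3 Locating the coverage cliff

In [1], the coverage cliff is the failure of one particular CDF band to reach level $p$. Theorem 5 gives a limit that applies to every valid procedure.

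Take any loss CDF $F$, any $u\in(p,1)$, and $L=\log(M/\delta)$. We hide a policy with loss law $F$ among $M$ policies whose weights are at most $W\ge2$. If $n$ is a fixed fraction below

$$\frac{WL}{\Gamma\,\mathrm{kl}(u\|p)},$$

then a valid procedure certifies a value below $F^{-1}(u)$ with probability at most $\delta+o(1)$, on average over the hidden index. The factor $\Gamma\ge1$ is explicit. It is at most $(W+1)/(W-1)$, and it also tends to one as $\alpha\to0$ for each fixed $W$. Just above $WL/\mathrm{kl}(u\|p)$, our certificate reaches $F^{-1}(u)$ with probability tending to one.

Letting $u\uparrow1$ shows that, up to $\Gamma$, nontrivial certification begins at $n\approx WL/\log(1/p)$. Below this size, the trivial bound $B$ can be unavoidable even when one policy has zero loss with probability arbitrarily close to one.

## 4 Numerical diagnostics

Table 1 evaluates the proved formulas at the margin $u=p+\alpha/2$. It contains no simulations.

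**Table 1.** Sample sizes in units of $W\log(M/\delta)$. Our entries are worst-case limits as $M/\delta\to\infty$. The entries for [2] are the constants in its finite-sample rare-action theorem, ignoring differences in the logarithmic term.

| $p$ | Necessary, [2] | Necessary, here ($W\ge10$) | Sufficient, here | Sufficient, [2] |
|---|---|---|---|---|
| 0.90 | 2.5 | 48 | 60 | 1280 |
| 0.95 | 5 | 106 | 126 | 2560 |
| 0.99 | 25 | 593 | 647 | 12800 |

## 5 Limitations and scope

We assume i.i.d. logs, known propensities, and a known loss range. Optimality is minimax, so a redundant policy class may be easier to certify. For fixed coverage and fixed $\alpha$, the factor $\Gamma$ in sample size remains open. Without a weight bound, our leading width constant loses a further factor of two. Lower-order constants are not optimized, and the $1/n$ term of Theorem 4 has a larger numerical constant than its counterpart in [1]. As in [1], $\mathcal R_p(\rho)$ generally differs from the quantile of the pooled outcomes.

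## Supplementary material overview

Section A credits earlier work, and Section B fixes conventions. Section C states the upper and lower bounds. Section D turns the certificate into a learning rule. Section E proves the results.

## A Related work and certification scope

**Off-policy quantile certification.** The estimand and Assumptions 1–2 come from [1], whose lower bound concerns one policy and has no KL term. The closest later result is [2, Theorem 1]. For a margin $\Delta\le\alpha/2$, it gives the order $W\alpha\log(M/\delta)/\Delta^2$ on a rare-action family with $M\le W$, with constants $1/16$ and $32$. That paper also treats separated shared-action families and certifies pooled quantiles on a grid. The benefit of the factor $\alpha$ is therefore known, and it goes back to the complementary-CDF estimator of [9]. New here are the slope-free certificate for $\mathcal R_p$, its oracle inequality, and the sharp constants.

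**Distributional evaluation and betting.** Off-policy CDF bounds appear in [5, 8, 20], and bounds uniform over a policy class appear in [18]. Inverting a sign test and using control variates [7] are classical. Betting on importance-weighted scores, including one-sided bets that tolerate unbounded weights, is developed in [12, 15, 20]. Instance-optimal sequential certification of mean improvement is studied in [19].

**From pointwise tests to posteriors.** Jang et al. [11] bound a posterior mean by maximizing over functions under a betting constraint. Definition (2) follows that idea, but imposes the constraint before the change of measure. Converting pointwise confidence statements into posterior statements goes back at least to [3], and $\Phi$ is a calibrator in the sense of [17]. Lemma 1 is due to Ming et al. [14].

**Converse arguments.** The truncated second-moment method is standard in signal detection and channel resolvability [6, 10]. We apply it to a bandit construction whose likelihood ratios are exactly uncorrelated, however many policies share the log.

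## B Formal setup

The action set is finite, and all policies and baselines are measurable in $\theta$. We set $Q_u(\theta)=B$ for $u\in(1,\infty]$. Write $F_\theta(q-)=\mathbb P_{\pi_\theta}(Y<q)$. Then

$$F_\theta(Q_p(\theta)-)\le p,\qquad\text{and}\qquad Q_u(\theta)<q\le B\ \Longrightarrow\ F_\theta(q-)\ge u.\tag{5}$$

We set $V_w(\theta)=\infty$ if, with positive probability, $\pi_\theta$ takes an action of logging propensity zero. In all cases $\mathbb E[w_\theta\mathbb 1\{Y<q\}]\le F_\theta(q-)$, with equality when $V_w(\theta)<\infty$.

The following assumptions apply only where they are invoked.

**Assumption 1** (Bounded weights). A known $W<\infty$ satisfies $\pi_\theta(a\mid x)\le W\pi_0(a\mid x)$ for all $\theta,x,a$.

**Assumption 2** (Known inverse slope). A known $m>0$ satisfies $Q_p(\theta)\le y+(p-F_\theta(y))_+/m$ for all $\theta$ and $y\in[0,B]$.

**Baselines.** Under Assumption 1, $\mathbb Ew_\theta=1$ and $1\le V_w(\theta)\le W$. Put

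$$v_\theta=b_\theta^2V_w(\theta)+(1-2b_\theta)W\alpha\le W/4 .$$

The choice $b_\theta=1/2$ gives $v_\theta=V_w(\theta)/4$, and $b_\theta=\alpha$ gives $v_\theta\le Wp\alpha$. The minimizer $b_\theta=\min\{1/2,W\alpha/V_w(\theta)\}$ gives $v_\theta=v(V_w(\theta),W)$. As a minimum of affine functions, $v(\cdot,W)$ is concave, so this choice yields $\mathbb E_\rho v_\theta\le v(\mathbb E_\rho V_w,W)$. Like (1), it uses $V_w(\theta)$, for which a known upper bound can be substituted. The choice of $b_\theta$ never affects validity.

Let $G$ be the indicator of an event of probability $u$ under $\pi_\theta$. Since $(G-1+b)^2=b^2+(1-2b)(1-G)$,

$$\mathrm{Var}\big(w_\theta(G-1+b_\theta)\big)\le b_\theta^2V_w(\theta)+(1-2b_\theta)W(1-u)\le v_\theta+W(p-u)_+.\tag{6}$$

## C Certificate results

We first establish validity and then bound the width. The last two subsections give the closed form and the converse.

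### C.1 Validity

**Lemma 1** (Ming et al. [14, Theorem 3.3]). *Let $R>0$, and let $\xi_1,\dots,\xi_n\ge-R$ be independent with nonpositive means. For $x>1$,*

$$\mathbb P\Big(\max_{0\le\lambda\le1/R}\prod_i(1+\lambda\xi_i)\ge x\Big)\le1/x .$$

**Lemma 2** (Calibration). *On $[0,\infty)$, $\log\Phi$ is convex and strictly increasing. Moreover:*

*(a) If $T\ge0$ and $\mathbb P(T>t)\le e^{-t}$ for all $t>0$, then $\mathbb E\Phi(T)\le1$.*

*(b) For $0<s<1/4$, $\log\Phi(t)\ge(1-s)t-2\log(1/s)$.*

*(c) For $L\ge0$ and $\bar L=L+2\log(2+L)+1$, we have $\log\Phi(\bar L)\ge L$.*

*Proof.* Deferred to Section E.1.

With $r=d\rho/d\pi$, the Lagrangian relaxation of (2) is

$$\bar U(\rho)=\inf_{\gamma>0}\Big\{\gamma+\mathbb E_\pi\max_{q\in[0,B]}\big[r(\theta)q-\gamma\delta\,\mathcal E_\theta(q)\big]\Big\}.$$

Each $\mathcal E_\theta$ is a nondecreasing, left-continuous step function with $\mathcal E_\theta(0)=1/2$. Hence $q\equiv0$ is feasible in (2), and the inner maximum above is attained in $\{Y_1,\dots,Y_n,B\}$.

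**Theorem 2** (Posterior-averaged VaR certificate). *With probability at least $1-\delta$, simultaneously for all $\rho\ll\pi$,*

$$\mathcal R_p(\rho)\le U(\rho)\le\bar U(\rho).$$

*Assumption 1 is needed only if the nonzero baselines are used. Assumption 2 is not needed.*

*Proof.* Deferred to Section E.2.

### C.2 Width and adaptation

For $x>0$, let $u_\theta(x)$ be the smallest of the following levels. The last two are included only under Assumption 1, and $\inf\emptyset=\infty$:

$$p+\sqrt{\frac{2V_w(\theta)x}n}+\frac xn,\qquad p+\sqrt{\frac{2v_\theta x}n}+\frac{Wx}n,\qquad\inf\{u\in[p,1]:n\,\mathrm{kl}(u\|p)\ge Wx\}.\tag{7}$$

Put $y_\theta(x)=Q_{u_\theta(x)}(\theta)$. The next lemma shows that any threshold above $y_\theta(x)$ collects about $x$ units of evidence.

**Lemma 3** (Growth of evidence). *If $y_\theta(x)<q\le B$ and $0<s<1/4$, then*

$$\mathbb Ee^{-sT_\theta(q)}\le3^se^{-s(1-2s)x}.$$

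*Proof.* Deferred to Section E.3.

For $\eta\in(0,1)$, define

$$\Lambda_\eta(L)=1+\min_{0<s<1/4}\frac{L+s^{-1}\log\big(3/(\eta s^3)\big)}{1-4s}.$$

With $h=\log((2+L)/\eta)$, the choice $s=\min\{1/8,\sqrt{h/L}\}$ shows that $\Lambda_\eta(L)=L+O(\sqrt{Lh}+h)$, with a universal constant.

**Theorem 3** (Width for arbitrary loss laws). *Fix a nonrandom $\rho$ with $L_\rho<\infty$, and let $\Lambda=\Lambda_\eta(L_\rho)$. With probability at least $1-\eta$, both*

$$U(\rho)\le\sup\big\{\mathbb E_\rho\, y_\theta(x(\theta)):\ x(\cdot)\ge1\text{ measurable},\ \mathbb E_\rho\, x(\theta)\le\Lambda\big\}\tag{8}$$

*and*

$$\bar U(\rho)\le\inf_{\gamma>0}\Big\{\gamma\Lambda+\mathbb E_\rho\sup_{j=1,2,\dots}\big[y_\theta(j)-\gamma j\big]\Big\}.\tag{9}$$

*In particular, $U(\rho)\le y_\theta(\Lambda)$ when $\rho$ is the point mass at $\theta$.*

*Proof.* Deferred to Section E.4.

**Corollary 1** (Adaptation to an unknown slope). *Let Assumption 1 hold. Suppose that some unknown $m\in(0,\infty]$ and $\Delta_1\in(0,\alpha]$ satisfy*

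$$Q_{p+\Delta}(\theta)\le Q_p(\theta)+\Delta/m\quad\text{for }0\le\Delta\le\Delta_1\text{ and }\rho\text{-almost every }\theta.$$

*Then, on the event of Theorem 3,*

$$\bar U(\rho)\le\mathcal R_p(\rho)+\frac1m\sqrt{\frac{2\Lambda\,\mathbb E_\rho v_\theta}n}+\Big(\frac1m+\frac{4B}{\Delta_1^2}\Big)\frac{W\Lambda}n.\tag{10}$$

*Without Assumption 1, suppose instead that $V_w(\theta)\le V<\infty$ for $\rho$-almost every $\theta$. Then (10) holds with $V_w(\theta)$ in place of $v_\theta$ and $4V$ in place of $W$.*

*Proof.* Deferred to Section E.5.

The case $m=\infty$ covers atoms with $F_\theta(Q_p(\theta))\ge p+\Delta_1$. There the width is of order $1/n$.

### C.3 A closed form under the original assumptions

Fix a level offset $\Delta_0\ge0$ and define

$$\widehat F_\theta(y)=1-b_\theta+\frac1n\sum_iw_\theta(X_i,A_i)\big(b_\theta-\mathbb 1\{Y_i>y\}\big),\qquad\widehat Q_\theta=\inf\{y\in[0,B]:\widehat F_\theta(y)\ge p-\Delta_0\},$$

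with $\widehat Q_\theta=B$ if the set is empty. Let $\bar L_\rho=L_\rho+2\log(2+L_\rho)+1$.

**Theorem 4** (Closed-form certificate). *Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $\rho\ll\pi$,*

$$\mathcal R_p(\rho)\le\mathbb E_\rho\widehat Q_\theta+\frac1m\left(\Delta_0+\sqrt{\frac{2(\mathbb E_\rho v_\theta+W\Delta_0)\bar L_\rho}n}+\frac{3W\bar L_\rho}n\right).\tag{11}$$

*If $\Delta_0>0$, then also $\mathbb P(\widehat Q_\theta>Q_p(\theta))\le v_\theta/(n\Delta_0^2)$ for each $\theta$.*

*Proof.* Deferred to Section E.6.

Taking $\Delta_0=0$ gives Theorem 1(c). A small positive offset controls $\widehat Q_\theta$ even when the CDF is flat above the quantile, which Assumption 2 allows.

### C.4 Strong converse and sharp constants

We consider two cases for $(V,W)$, and define $\Gamma\ge1$ in each:

$$\text{(I)}\ \ V=W\ge2:\quad\Gamma=\min_{2\alpha\le t\le1}\Big(1+\frac{2t}{W-1}\Big)\frac p{1-\alpha/t};$$

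$$\text{(II)}\ \ 6\le V<W:\quad\Gamma=\frac{V^2}{(V-2)(V-4)}.$$

In case (I), $t=1$ gives $\Gamma\le(W+1)/(W-1)$. For $\alpha\le1/4$, $t=\sqrt\alpha$ gives $\Gamma\le(1+2\sqrt\alpha)(1+\sqrt\alpha)$. Thus $\Gamma\to1$ when $\alpha/W\to0$ in case (I), and when $V\to\infty$ in case (II).

**Theorem 5** (Strong converse for every loss law). *Let $(V,W)$ be as in (I) or (II). Let $F$ be any CDF on $[0,B]$, and let $u\in(p,1)$, $M\ge1$, and $L=\log(M/\delta)$. There exist a logging policy, $M$ policies with $w_j\le W$ and $V_w(j)\le V$, and environments $P_0,\dots,P_M$ with the following properties.*

*Policy $j$ has loss CDF $F$ under $P_j$. All other policy–environment pairs share one loss law, whose $p$-quantile is $F^{-1}(u)$. If $\zeta\in(0,1)$ and*

$$n\le(1-\zeta)\frac{v(V,W)\,L}{\Gamma\,p\alpha\,\mathrm{kl}(u\|p)},\tag{12}$$

*then every possibly randomized statistic $\widehat U$ with $P_0(\widehat U<F^{-1}(u))\le\delta$ satisfies*

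$$\frac1M\sum_{j=1}^MP_j\big(\widehat U<F^{-1}(u)\big)\le\delta+\frac8{\zeta\sqrt L}.$$

*Proof.* Deferred to Section E.7.

To state the consequences, call a logging policy together with $M$ policies satisfying Assumption 1 a *design*. A procedure knows the design and returns a pair $(\widehat\rho,\widehat U)$. It is *valid* if $\mathbb P(\mathcal R_p(\widehat\rho)>\widehat U)\le\delta$ in each environment considered. It *achieves* a bound if that bound holds with probability at least $1/2$ in each such environment.

**Corollary 2** (Minimax constants). *Let $L=\log(M/\delta)\to\infty$ with $\delta\le1/4$. The other parameters may vary with $L$.*

*(a) Let $V=W\ge2$ and $u\in(p,1)$, and allow all environments. Let $n^\star$ be the least $n$ for which every design has a valid procedure achieving $\widehat U\le\min_\theta Q_u(\theta)$. Then*

$$\frac{1-o(1)}\Gamma\le\frac{n^\star\,\mathrm{kl}(u\|p)}{WL}\le1+o(1).$$

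*(b) Let $(V,W)$ be as in (I) or (II), $v=v(V,W)$, $mB\ge1$, and $W^2L/(nv)\to0$. Allow the environments in which Assumption 2 holds and all $V_w(\theta)\le V$. Let $g^\star$ be the infimum of all $g$ for which every design has a valid procedure achieving $\widehat U\le\min_\theta Q_p(\theta)+g$. Then*

$$\frac{1-o(1)}{\sqrt\Gamma}\le\frac{g^\star}{m^{-1}\sqrt{2vL/n}}\le1+o(1).$$

*Both statements also hold when validity refers to the pooled $p$-quantile of $\widehat\rho$.*

*Proof.* Deferred to Section E.8.

In the lower bound for (b), the best policy also satisfies the hypothesis of Corollary 1. So when $\Gamma\to1$, the leading term of (10) is optimal even among procedures that are told $m$.

## D Learning rule

Let $\widehat\rho$ minimize $\bar U$ over a family of posteriors, and fix a comparator $\rho$ in that family. Theorem 2 gives $\mathcal R_p(\widehat\rho)\le\bar U(\widehat\rho)\le\bar U(\rho)$. Hence, with probability at least $1-\delta-\eta$, the right side of (9) bounds $\mathcal R_p(\widehat\rho)$. So does the right side of (10) when the comparator satisfies its hypothesis.

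This is an oracle inequality against population quantiles, which [1, Corollary 3] does not provide. Only the comparator needs a slope. For a finite class, the minimizer requires one scalar root search.

**Proposition 1** (Optimal posterior). *Let $\Theta$ be finite, and let $\check{\mathcal E}_\theta$ be the greatest convex minorant of $\mathcal E_\theta$ on $[0,B]$. Then*

$$\min_\rho\bar U(\rho)=\widehat y:=\max\{y\in[0,B]:\mathbb E_\pi\check{\mathcal E}_\theta(y)\le1/\delta\}.$$

*If $\widehat y<B$, a minimizer is $\widehat\rho(\theta)\propto\pi(\theta)d_\theta$, where $d_\theta$ is the right derivative of $\check{\mathcal E}_\theta$ at $\widehat y$.*

*Proof.* Deferred to Section E.9.

## E Proofs

We use the following *comparison principle* twice. Let $\psi(z)=z\log z-z+1$, so that $\psi''(z)=1/z$. Let $f$ be continuous on $[0,2]$ and smooth on $(0,2]$, with $f(1)=f'(1)=0$. If $f''(z)\le C/z$, then $f\le C\psi$ on $[0,2]$, because $C\psi-f$ is convex with minimum zero at $1$. The same holds with both inequalities reversed. Recall also that $\mathbb E_{P'}\psi(dP/dP')=\mathrm{KL}(P\|P')$.

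### E.1 Proofs of Lemmas 1 and 2

*Proof idea.* For completeness, we give a continuous-parameter version of the stopping argument in [14]. Lemma 2 is a direct calculation.

Let $N(\lambda)=\prod_i(1+\lambda\xi_i)$, and let $N_{-i}$ omit the $i$th factor. Let $\sigma$ be the first $\lambda\in[0,1/R]$ with $N(\lambda)=x$, or $1/R$ if there is none. With $I_\lambda=\mathbb 1\{\max_{[0,\lambda]}N<x\}$,

$$N(\sigma)=1+\sum_i\int_0^{1/R}\xi_iN_{-i}(\lambda)I_\lambda\,d\lambda .$$

The indicator $I_\lambda$ is nonincreasing in $\xi_i$. Hence $\xi_iI_\lambda\le\xi_iI^{(i)}_\lambda$, where $I^{(i)}_\lambda$ is computed with $\xi_i$ replaced by zero. The variable $N_{-i}(\lambda)I_\lambda^{(i)}$ is nonnegative and independent of $\xi_i$, so every integrand has nonpositive mean. Fubini applies because $\mathbb EN_{-i}(\lambda)\le1$. Thus $\mathbb EN(\sigma)\le1$, and Markov's inequality proves Lemma 1.

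For Lemma 2, $(\log\Phi)'(t)=t/(2+t)$, which gives convexity and monotonicity. Part (a) follows from stochastic domination and $\int_0^\infty\Phi(t)e^{-t}dt=1$.

For (b), the bound $\log z\le z-1$ gives $2\log(2+t)\le s(2+t)+2\log(2/s)-2$. Substitute this into $\log\Phi$ and use $2-2s-\log2>0$.

For (c), $(1+2\log z)/z\le1.2$ for $z\ge2$, so $2+\bar L\le2.2(2+L)$. Therefore $\Phi(\bar L)\ge(2e/2.2^2)e^L\ge e^L$. ∎

### E.2 Proof of Theorem 2

*Proof idea.* Each policy is tested only at its true quantile, which is nonrandom. No uniformity over thresholds is required.

At $q=Q_p(\theta)$, every score has mean at most $F_\theta(q-)-p\le0$, by (5). For $c\ne0$ this uses $\mathbb Ew_\theta=1$. Lemma 1 and a union bound over at most three baselines give $\mathbb P(T_\theta(Q_p(\theta))>t)\le e^{-t}$.

By Lemma 2(a), Tonelli's theorem, and Markov's inequality, $\mathbb E_\pi\mathcal E_\theta(Q_p(\theta))\le1/\delta$ with probability at least $1-\delta$. On this event, $Q_p(\cdot)$ is feasible in (2), so $\mathcal R_p(\rho)\le U(\rho)$ for every $\rho$.

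Finally, each feasible $q(\cdot)$ and each $\gamma>0$ satisfy

$$\mathbb E_\rho q(\theta)\le\gamma+\mathbb E_\pi\big[r(\theta)q(\theta)-\gamma\delta\mathcal E_\theta(q(\theta))\big].$$

Hence $U\le\bar U$. ∎

### E.3 Proof of Lemma 3

*Proof idea.* For each level in (7), we exhibit one bet with a small negative moment.

Let $u=F_\theta(q-)$, $\Delta=u-p$, and $G=\mathbb 1\{Y<q\}$. By (5), $u$ is at least one of the levels in (7). For any admissible nonrandom $(c,\lambda)$,

$$\mathbb Ee^{-sT_\theta(q)}\le3^s\big[\mathbb E(1+\lambda\xi)^{-s}\big]^n.$$

It therefore suffices to find $(c,\lambda)$ such that

$$\mathbb E(1+\lambda\xi)^{-s}\le e^{-s(1-2s)x/n}.\tag{13}$$

**The first two levels.** Take $(c,v,R)=(0,V_w(\theta),1)$ or $(1-b_\theta,v_\theta,W)$, respectively. Then $\mathbb E\xi=\Delta$ and $\mathrm{Var}\,\xi\le v$, using (6) in the second case. Also $R_c+\Delta\le R$ and $\Delta\ge\sqrt{2vx/n}+Rx/n$. Set

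$$\kappa=\sqrt{\frac{2x}{nv}},\qquad\mu=\frac\kappa{1+R\kappa},\qquad\lambda=\frac\mu{1-\mu\Delta}.$$

Since $\mu(R_c+\Delta)<1$, we have $0<\lambda\le1/R_c$. Moreover,

$$1+\lambda\xi=\frac{1+\mu(\xi-\Delta)}{1-\mu\Delta}.$$

For $a\in[0,1)$ and $z\ge-a$,

$$(1+z)^{-s}\le1-sz+\frac{s(1+s)z^2}{2(1-a)}.$$

For $z\ge0$ this follows from Taylor's theorem. For $z<0$ it follows from the binomial series, whose coefficients of order at least two are at most $s(1+s)/2$ in absolute value.

Apply this with $z=\mu(\xi-\Delta)$ and $a=\mu R$, and use $(1-\mu\Delta)^s\le e^{-s\mu\Delta}$. We obtain

$$-\frac1s\log\mathbb E(1+\lambda\xi)^{-s}\ge\mu\Delta-\frac{(1+s)\mu^2v}{2(1-\mu R)}\ge\frac xn\cdot\frac{(2+R\kappa)-(1+s)}{1+R\kappa}\ge(1-s)\frac xn .$$

This implies (13).

**The third level.** Take $c=p$ and $\lambda=\Delta/(Wp\alpha)\le1/(Wp)=1/R_p$. Put $\ell(1)=u/p$ and $\ell(0)=(1-u)/\alpha$, both in $[0,2]$. Then

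$$1+\lambda\xi=1-\frac{w_\theta}W+\frac{w_\theta}W\,\ell(G).$$

Let $G'\sim\mathrm{Bernoulli}(p)$, so that $\mathbb E\ell(G')=1$. Convexity of $z^{-s}$ and importance weighting give

$$\mathbb E(1+\lambda\xi)^{-s}\le1-\frac{1-\mathbb E\,\ell(G')^{1-s}}W=1-\frac{\mathbb Ef(\ell(G'))}W,\qquad f(z)=s+(1-s)z-z^{1-s}.$$

On $(0,2]$, we have $f''(z)\ge s(1-s)2^{-s}/z\ge s(1-2s)/z$. By the comparison principle,

$$\mathbb Ef(\ell(G'))\ge s(1-2s)\,\mathrm{kl}(u\|p)\ge s(1-2s)Wx/n.$$

This proves (13). ∎

### E.4 Proof of Theorem 3

*Proof idea.* We discretize the amount of evidence, which gives a geometric series with no dependence on $n$. The constraint in (2) then limits the posterior average of that amount.

Let $s$ attain the minimum defining $\Lambda$. With $\inf\emptyset=\infty$, define the evidence shortfall

$$D_\theta=\sup_{j=1,2,\dots}\Big((1-3s)j-\inf_{y_\theta(j)<q\le B}T_\theta(q)\Big)_+.$$

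Since $T_\theta$ is nondecreasing, Lemma 3 extends to each infimum by monotone convergence. Therefore

$$\mathbb Ee^{sD_\theta}\le1+3^s\sum_{j\ge1}e^{-s^2j}\le3/s^2 .$$

By Tonelli, Markov, and Jensen, with probability at least $1-\eta$,

$$\mathbb E_\rho D_\theta\le s^{-1}\log\big(3/(\eta s^2)\big).$$

We work on this event.

For $q\in[0,B]$, let $J=J_\theta(q)$ be the least integer $j\ge1$ with $q\le y_\theta(j)$. It exists because $y_\theta(j)=B$ for large $j$. Then $T_\theta(q)\ge(1-3s)(J-1)-D_\theta$. This is trivial if $J=1$, and otherwise follows from $q>y_\theta(J-1)$. Lemma 2(b) now gives

$$\log\mathcal E_\theta(q)\ge(1-4s)(J-1)-D_\theta-2\log(1/s).$$

Using $z\ge1+\log z$, we obtain, wherever $r(\theta)>0$,

$$\frac{\delta\,\mathcal E_\theta(q)}{r(\theta)}\ge1+(1-4s)\big(J_\theta(q)-H_\theta\big),\qquad H_\theta=1+\frac{\log(r(\theta)/\delta)+D_\theta+2\log(1/s)}{1-4s}.\tag{14}$$

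Because $\mathbb E_\rho\log(r/\delta)=L_\rho$ and $2\le1/s$, we have $\mathbb E_\rho H_\theta\le\Lambda$.

If $q(\cdot)$ is feasible in (2), the left side of (14) has $\rho$-mean at most one. Hence $x(\theta)=J_\theta(q(\theta))$ satisfies $\mathbb E_\rho x\le\Lambda$ and $q(\theta)\le y_\theta(x(\theta))$. This proves (8).

In the definition of $\bar U$, the set $\{r=0\}$ contributes a nonpositive amount. Discarding it and applying (14) gives, for every $\gamma>0$,

$$\bar U(\rho)\le\gamma(1-4s)\Lambda+\mathbb E_\rho\sup_j\big[y_\theta(j)-\gamma(1-4s)j\big].$$

Rescaling $\gamma$ proves (9). ∎

### E.5 Proof of Corollary 1

*Proof idea.* Near the quantile we use the slope. Leaving that neighborhood costs evidence of order $n$, so it contributes only a $1/n$ term.

Let $z=Wj/n$ and $\Delta=\sqrt{2v_\theta j/n}+z\le\sqrt{z/2}+z$. If $z\le\Delta_1^2/4$, then $\Delta\le\Delta_1$, so $y_\theta(j)\le Q_p(\theta)+\Delta/m$. Otherwise $y_\theta(j)\le B\le4Bz/\Delta_1^2$. In both cases,

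$$y_\theta(j)\le Q_p(\theta)+a_\theta\sqrt j+kj,\qquad a_\theta^2=\frac{2v_\theta}{nm^2},\qquad k=\Big(\frac1m+\frac{4B}{\Delta_1^2}\Big)\frac Wn .$$

In (9), take $\gamma=k+\gamma_0$ and use $a_\theta\sqrt j-\gamma_0j\le a_\theta^2/(4\gamma_0)$. Taking the infimum over $\gamma_0>0$ gives (10).

Without Assumption 1, use the first level in (7). The same argument applies because $1\le4V$ and $V_w(\theta)\le(4V)/4$. ∎

### E.6 Proof of Theorem 4

*Proof idea.* A quantile error of a given size forces a CDF error at one nonrandom threshold. We convert the resulting tail bound into a bound for all posteriors.

Fix $\theta$. Let $v'=v_\theta+W\Delta_0$ and $\Delta(t)=\sqrt{2v't/n}+3Wt/n$. Define $T'_\theta\ge0$ by

$$\Delta(T'_\theta)=\big(m(Q_p(\theta)-\widehat Q_\theta)-\Delta_0\big)_+ .$$

For $t>0$, the event $T'_\theta>t$ implies $\widehat Q_\theta<y$, where $y=Q_p(\theta)-(\Delta_0+\Delta(t))/m$. This is impossible if $y\le0$. Otherwise it implies $\widehat F_\theta(y)\ge p-\Delta_0$, while Assumption 2 gives $F_\theta(y)=p-\Delta_0-\Delta'$ for some $\Delta'\ge\Delta(t)$.

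Now $\widehat F_\theta(y)-F_\theta(y)$ is an average of centered i.i.d. variables. They are bounded above by $W$, and by (6) their variance is at most $v'+W\Delta'$. The one-sided Bernstein inequality [4] yields

$$\mathbb P(T'_\theta>t)\le\exp\Big(-\frac{n\Delta'^2}{2(v'+W\Delta')+2W\Delta'/3}\Big)\le e^{-t}.$$

The last step uses $\Delta'(\Delta'-3Wt/n)\ge2v't/n$.

By Lemma 2(a), $\mathbb E_\pi\Phi(T'_\theta)\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the Donsker–Varadhan inequality [4] give, for all $\rho$,

$$\log\Phi(\mathbb E_\rho T'_\theta)\le\mathbb E_\rho\log\Phi(T'_\theta)\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi\Phi(T'_\theta)\le L_\rho .$$

Thus $\mathbb E_\rho T'_\theta\le\bar L_\rho$ by Lemma 2(c). Averaging the definition of $T'_\theta$ and applying Cauchy–Schwarz proves (11).

Finally, $\widehat Q_\theta>Q_p(\theta)$ implies $\widehat F_\theta(Q_p(\theta))<p-\Delta_0$. This estimator has mean at least $p$ and, by (6), variance at most $v_\theta/n$. Chebyshev's inequality gives the last claim. ∎

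### E.7 Proof of Theorem 5

*Proof idea.* The policies use independent subsets of a pool of risky actions. Environment $j$ makes the $j$th subset safer and its complement slightly worse, so every other policy is unaffected. The likelihood ratios are then uncorrelated, and their average stays near one until the information in the sample reaches $L$.

**Design.** There is one context. The actions are a safe action and the vectors $S\in\{0,1\}^M$. With probability $z$, the logger draws $S$ with i.i.d. $\mathrm{Bernoulli}(\phi)$ coordinates. With probability $t$, policy $j$ draws $S$ from the same law conditioned on $S_j=1$. Otherwise each plays the safe action. On vector actions, $w_j=\omega S_j$ with $\omega=t/(z\phi)$.

In case (I), let $t$ attain the minimum defining $\Gamma$, and set

$$z=\frac{W-1+t}W,\qquad\phi=\frac t{W-1+t}.$$

Every nonzero weight then equals $W$. If $t=1$, the safe action is never played.

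In case (II), let $b=\min\{1/2,W\alpha/V\}$, and set

$$t=\frac\alpha b,\qquad z=\frac12,\qquad\phi=\frac{2t^2}{V-2}.$$

Then $\omega=(V-2)b/\alpha\le W$. The safe action has weight at most $2$, and $V_w(j)\le t\omega+2=V$.

In both cases $2\alpha\le t\le1$ and $\phi\le1/2$.

**Environments.** Let $\Delta=u-p$, $\beta=\alpha/t\le1/2$, and $d=\Delta/t<\beta$. A failure flag $C$ equals zero on the safe action. On action $S$, it equals one with probability $\beta$ under $P_0$. Under $P_j$, it equals one with probability

$$\beta-d\,\frac{S_j-\phi}{1-\phi}\in(0,2\beta).$$

The loss is $Y=F^{-1}(Z)$, where $Z$ is uniform on $(0,u)$ if $C=0$ and uniform on $(u,1)$ if $C=1$.

Under $P_j$, policy $j$ fails with probability $t(\beta-d)=1-u$. Its $Z$ is therefore uniform on $(0,1)$, and $Y\sim F$. In every other policy–environment pair, the failure probability is $t\beta=\alpha$. Then $\mathbb P(Y\le y)=\mathbb P(Z\le F(y))$ is at least $p$ exactly when $F(y)\ge u$. The $p$-quantile is thus $F^{-1}(u)$.

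**Information per observation.** We reveal $C$ to the procedure, which can only help it. The likelihood ratio $\ell_j=dP_j/dP_0$ of one observation is $1$ on the safe action. On vector actions,

$$\ell_j=1-d\,\frac{S_j-\phi}{1-\phi}\cdot\frac{C-\beta}{\beta(1-\beta)}\in(0,2].$$

Independence of the coordinates under $P_0$ gives $\mathbb E_0\ell_j\ell_k=1$ for $j\ne k$. The information is

$$I=\mathrm{KL}(P_j\|P_0)=z\phi\,\mathrm{kl}(\beta-d\|\beta)+z(1-\phi)\,\mathrm{kl}\Big(\beta+\frac{d\phi}{1-\phi}\Big\|\beta\Big).$$

We use the standard facts

$$\mathrm{kl}(a\|a')=\int_a^{a'}\frac{x-a}{x(1-x)}\,dx,\qquad\mathrm{kl}(a\|a')\le\frac{(a-a')^2}{a'(1-a')}.\tag{15}$$

Since $\beta\le1/2$, the first gives $\mathrm{kl}(\beta-d\|\beta)\ge d^2/(2\beta(1-\beta))$. Applying the second to the last term of $I$ then gives

$$I\le\Big(z\phi+\frac{2z\phi^2}{1-\phi}\Big)\mathrm{kl}(\beta-d\|\beta)=\frac{1+\phi}{1-\phi}\cdot\frac t\omega\,\mathrm{kl}(\beta-d\|\beta).$$

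A change of variables in (15) shows that

$$t\,\mathrm{kl}(\beta-d\|\beta)=\int_{1-u}^\alpha\frac{x-(1-u)}{x(1-x/t)}\,dx\le\frac p{1-\alpha/t}\,\mathrm{kl}(u\|p),$$

because $(1-x)/(1-x/t)$ is nondecreasing on $[0,\alpha]$.

In case (I), $(1+\phi)/(1-\phi)=1+2t/(W-1)$ and $v(W,W)=Wp\alpha$. In case (II), $(1+\phi)/(1-\phi)\le V/(V-4)$ and $v(V,W)=Vb(1-b)$. Substituting gives, in both cases,

$$I\le\frac{\Gamma\,p\alpha\,\mathrm{kl}(u\|p)}{v(V,W)}.$$

By (12), $nI\le(1-\zeta)L$.

**Truncated second moment.** The function $f(x)=x\log^2x$ satisfies $f''(x)\le4/x$ on $(0,2]$. The comparison principle gives $\mathbb E_j\log^2\ell_j=\mathbb E_0f(\ell_j)\le4I$.

Let $\mathcal L_j$ be the likelihood ratio of the whole sample, and put $K=e^{(1-\zeta/2)L}$. By Chebyshev's inequality,

$$\tau:=P_j(\mathcal L_j>K)\le\frac{4nI}{(\zeta L/2)^2}\le\frac{16}{\zeta^2L}.$$

By symmetry, $\tau$ does not depend on $j$. Set $N=M^{-1}\sum_j\mathcal L_j\mathbb 1\{\mathcal L_j\le K\}$. Then $\mathbb E_0N=1-\tau$. Since $\mathbb E_0\mathcal L_j\mathcal L_k=1$ for $j\ne k$, we also have $\mathbb E_0N^2\le1+K/M$. Hence

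$$\mathbb E_0(N-1)^2\le K/M+2\tau.$$

Let $\mathcal A$ be any event with $P_0(\mathcal A)\le\delta$, possibly involving independent randomization. By Cauchy–Schwarz and $\delta K/M=e^{-\zeta L/2}$,

$$\frac1M\sum_jP_j(\mathcal A)\le\tau+\mathbb E_0[N\mathbb 1_{\mathcal A}]\le\tau+\delta+\sqrt{e^{-\zeta L/2}+2\tau}.$$

We may assume $\zeta\sqrt L\ge8$, since otherwise the claim is trivial. Then $\tau\le2/(\zeta\sqrt L)$. Also $e^{-\zeta L/2}\le1/(\zeta^2L)$, so the square root is at most $\sqrt{33}/(\zeta\sqrt L)$. Taking $\mathcal A=\{\widehat U<F^{-1}(u)\}$ completes the proof. ∎

### E.8 Proof of Corollary 2

*Proof idea.* For the upper bounds, use the uniform prior and return the point mass with the smallest certificate. For the lower bounds, apply Theorem 5 to a uniform loss law.

Under $P_0$, all policies have the same loss law. Validity for either estimand therefore implies the hypothesis on $\widehat U$ in Theorem 5. For point masses the two estimands coincide. Both arguments below thus cover the pooled quantile as well.

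**Part (a).** Take $\eta=1/L$ and $n=\lceil W\Lambda_\eta(L)/\mathrm{kl}(u\|p)\rceil$. Apply Theorem 3 to the point mass at a minimizer of $Q_u$. With probability at least $1-1/L$, its certificate is at most $\min_\theta Q_u(\theta)$. Validity follows from Theorem 2. Since $\Lambda_\eta(L)\sim L$ and $\mathrm{kl}(u\|p)\le\log2$, this gives the upper bound.

Conversely, fix $\zeta\in(0,1)$ and suppose $n<(1-\zeta)WL/(\Gamma\,\mathrm{kl}(u\|p))$. By continuity, (12) holds at some level $u'\in(u,1)$. Apply Theorem 5 at $u'$, with $F$ uniform on $[0,B]$. Success under $P_j$ requires $\widehat U\le Bu<F^{-1}(u')$. For some $j$, this has probability at most $1/4+o(1)$. Letting $\zeta\downarrow0$ gives the lower bound.

**Part (b).** Use Theorem 4 with $b_\theta=\min\{1/2,W\alpha/V\}$, so that $v_\theta\le v$. Take $\Delta_0=L^{1/4}\sqrt{v/n}$. The condition $W^2L/(nv)\to0$ gives $W\Delta_0=o(v)$ and $W\bar L/n=o(\sqrt{vL/n})$. The penalty in (11), computed with $v$, is therefore $(1+o(1))m^{-1}\sqrt{2vL/n}$. With probability at least $1-L^{-1/2}$, the best policy satisfies $\widehat Q_\theta\le Q_p(\theta)$. This gives the upper bound.

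For the lower bound, fix $\zeta\in(0,1)$ and set

$$\Delta=(1-\zeta)\sqrt{\frac{2vL}{\Gamma n}},\qquad u=p+\Delta.$$

Since $v\le W\alpha$, we have $\Delta/\alpha\le\sqrt{2W^2L/(nv)}\to0$. The integral in (15) gives $\mathrm{kl}(u\|p)\le\Delta^2/(2p(\alpha-\Delta))$. Hence (12) eventually holds.

Let $F$ be uniform on $[0,p/(mu)]\subset[0,B]$, with density $mu/p\ge m$. The other loss law in Theorem 5 has density exactly $m$ below its $p$-quantile. All the environments therefore satisfy Assumption 2. Theorem 5 rules out every

$$g<F^{-1}(u)-F^{-1}(p)=\frac{p\Delta}{mu}.$$

Since $p/u\to1$, letting $\zeta\downarrow0$ completes the proof. ∎

### E.9 Proof of Proposition 1

*Proof idea.* After convexification, the constant function $\widehat y$ and the stated posterior form a saddle point.

Each $\check{\mathcal E}_\theta$ is continuous, nondecreasing, and piecewise linear. It has the same affine minorants as $\mathcal E_\theta$, so substituting it for $\mathcal E_\theta$ leaves $\bar U$ unchanged. Choosing $q=\widehat y$ gives $\bar U(\rho)\ge\widehat y$ for every $\rho$. Letting $\gamma\downarrow0$ gives $\bar U(\rho)\le B$, which settles the case $\widehat y=B$.

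If $\widehat y<B$, then $\mathbb E_\pi\check{\mathcal E}_\theta(\widehat y)=1/\delta$ and $\bar d=\mathbb E_\pi d_\theta>0$. Take $r(\theta)=d_\theta/\bar d$ and $\gamma=1/(\delta\bar d)$. Each concave function $q\mapsto(d_\theta q-\check{\mathcal E}_\theta(q))/\bar d$ is maximized at $\widehat y$. Hence $\bar U(\widehat\rho)\le\gamma+\widehat y-\gamma=\widehat y$. ∎
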